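# Wavelet block thresholding with random design: a short proof of the $L^p$ rates by the method of moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short and elementary proof of Chesneau's theorem on the $\mathbb L^p$ risk, $p\ge2$, of wavelet block thresholding in regression with known random design. The whole argument rests on one moment of the noise in a block, which we bound by expanding a power and counting words. It covers the regular, sparse and critical zones, and it lowers one of the logarithmic factors.

## 1. Motivations

Block thresholding estimators keep or discard empirical wavelet coefficients in groups. On classes of homogeneous smoothness, this removes the logarithmic factor paid by term-by-term rules. The method goes back to Kerkyacharian et al. (1996) and Hall et al. (1999). The block length was calibrated by Cai (1999, 2002), and an $\mathbb L^p$ form was given by Picard and Tribouley (2000).

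For regression with random design, Chicken (2007) treated the uniform design under the $\mathbb L^2$ risk. Chesneau (2007a, Theorem 3.1) obtained the rates over Besov balls for a non-uniform design and every $p\ge2$. His proof, the only one we know, has three ingredients: a general risk theorem from Chesneau (2008), a moment bound from Chesneau (2007b), and a deviation inequality for a block. For the last one, he separates the design error from the Gaussian error and conditions on the design. He then applies the Talagrand inequality twice, together with those of Borell, Khintchine, Rosenthal and Hoeffding.

We prove the same theorem without any of these results. The simplification has two sources:

- *One moment suffices.* A moment of order about $p\log n$ of the noise in a block gives an oracle inequality directly. The rates then come from summing geometric series.
- *This moment can be expanded.* Each term of the expansion is controlled by the Laplace transform of a real i.i.d. sum, and a one-line induction adds up the terms. The dependence between the coefficients never has to be analysed.

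The first step follows classical lines. The oracle comparison is that of Donoho and Johnstone (1994) and, for blocks, of Cai (1999); see Chesneau et al. (2010) for general noise under quadratic risk. The pathwise bound on the loss is a block form of one in Delyon and Juditsky (1996), and the summation level by level is as in Donoho et al. (1996).

The main point is the proof of Lemma 4.1 below. For a subgaussian vector, a bound of this type follows from Gaussian concentration and the much deeper subgaussian comparison theorem (see van Handel (2025)). The idea of expanding a power of an $l_p$ norm and summing one index at a time appears, for log-concave vectors, in Latała and Strzelecka (2016).

Section 2 fixes the setting, Section 3 states the theorem and Section 4 proves it.

## 2. Model, wavelets and estimator

### 2.1. The model

The data are the pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, where

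$$Y_i=f(X_i)+z_i. \tag{2.1}$$

The $X_i$ are i.i.d. with a known density $g$ on $[0,1]$. The $z_i$ are i.i.d. standard Gaussian variables, independent of the design. We write $\|\cdot\|_q$ for the norm of $\mathbb L^q([0,1])$ and $|\cdot|_q$ for the $l_q$ norm of a vector or a sequence.

### 2.2. Wavelets and Besov balls

Let $\phi_{j,k}$ and $\psi_{j,k}$, for $j\ge\tau$ and $0\le k<2^j$, be the periodized orthonormal wavelets generated by bounded, compactly supported functions $\phi$ and $\psi$ (see Meyer (1990)). For each $l\ge\tau$ we have the orthonormal expansion

$$f=\sum_k\alpha_{l,k}\phi_{l,k}+\sum_{j\ge l}\sum_k\beta_{j,k}\psi_{j,k},\qquad \alpha_{j,k}=\int_0^1f\phi_{j,k},\quad\beta_{j,k}=\int_0^1f\psi_{j,k}.$$

Each $\psi_{j,k}$ is $O(2^{j/2})$ and vanishes outside a set of measure $O(2^{-j})$. At a given level, a bounded number of them are non-zero at any point. Hence, for a constant $C_0$ depending only on the basis,

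$$\Big\|\sum_ka_k\psi_{j,k}\Big\|_q\le C_0\,2^{j(1/2-1/q)}|a|_q,\qquad1\le q\le\infty. \tag{2.2}$$

The same holds for the $\phi_{j,k}$.

Put $\beta_j=(\beta_{j,k})_k$ and $\beta_{\tau-1}=(\alpha_{\tau,k})_k$. The Besov ball $B^s_{\pi,r}(M)$ consists of the functions for which

$$|(c_j)_{j\ge\tau-1}|_r\le M,\qquad\text{where } c_j=2^{j\sigma}|\beta_j|_\pi\ \text{ and }\ \sigma=s+1/2-1/\pi.$$

### 2.3. The estimator

Given $p\ge2$ and $d>0$, set

$$L=\lfloor(\log n)^{p/2}\rfloor,\qquad j_1=\lfloor(p/2)\log_2\log n\rfloor,\qquad j_2=\lfloor(1/2)\log_2(n/\log n)\rfloor,\qquad\lambda=dL^{1/p}n^{-1/2}.$$

Each level $j\ge j_1$ is cut into the blocks

$$\mathcal B_{j,K}=\{0\le k<2^j:\ (K-1)L\le k<KL\},\qquad K\in\mathcal A_j=\{1,\dots,\lceil2^j/L\rceil\}.$$

The coefficients of $f$ have the unbiased estimators

$$\hat\alpha_{j,k}=\frac1n\sum_{i=1}^n\frac{Y_i\phi_{j,k}(X_i)}{g(X_i)},\qquad\hat\beta_{j,k}=\frac1n\sum_{i=1}^n\frac{Y_i\psi_{j,k}(X_i)}{g(X_i)}.$$

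Write $\theta_{j,K}=(\beta_{j,k})_{k\in\mathcal B_{j,K}}$ and $\hat\theta_{j,K}=(\hat\beta_{j,k})_{k\in\mathcal B_{j,K}}$. The BlockShrink estimator is

$$\hat f_n=\sum_k\hat\alpha_{j_1,k}\phi_{j_1,k}+\sum_{j=j_1}^{j_2}\sum_{K\in\mathcal A_j}\mathbf 1_{\{|\hat\theta_{j,K}|_p\ge\lambda\}}\sum_{k\in\mathcal B_{j,K}}\hat\beta_{j,k}\psi_{j,k}. \tag{2.3}$$

*Comments:*

- This is the estimator of Chesneau (2007a). Since $L$ need not divide $2^j$, we let the last block of a level be shorter.
- We have $L/2<2^{j_1}\le L$. So the scaling coefficients fit in one block, and $\mathcal A_j$ has at most $2^{j+1}/L$ elements for every $j\ge j_1$.

## 3. Main result

Theorem 3.1 is Chesneau's theorem, with one refinement stated in its last sentence.

**Theorem 3.1.** *Let $p\in[2,\infty)$. In the model (2.1), assume that:*

- *$\|f\|_\infty\le M'$ for a known constant $M'$;*
- *$g\ge g_0$ for a constant $g_0>0$.*

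*There is a constant $d_0$, depending only on $p$, $M'$, $g_0$ and the basis, with the following property. Let $d\ge d_0$, $M>0$, $\pi,r\in[1,\infty]$ and $s>1/\pi+1/2$. Then, for some constant $C$ and all large $n$,*

$$\sup_{f\in B^s_{\pi,r}(M),\ \|f\|_\infty\le M'}\mathbb E\|\hat f_n-f\|_p^p\le C\varphi_n,$$

*where*

$$\varphi_n=\begin{cases}n^{-\alpha_1p}(\log n)^{\alpha_1p\mathbf 1_{\{p>\pi\}}}&\text{if }\epsilon>0,\\(\log n/n)^{\alpha_2p}(\log n)^{(p-\pi/r)_+\mathbf 1_{\{\epsilon=0\}}}&\text{if }\epsilon\le0,\end{cases}$$

$$\alpha_1=\frac s{2s+1},\qquad\alpha_2=\frac{s-1/\pi+1/p}{2(s-1/\pi)+1},\qquad\epsilon=\pi s+\frac{\pi-p}2.$$

*If $\epsilon>0$ and $\pi<p$, the exponent $\alpha_1p$ of $\log n$ can be replaced by the smaller number $p(p-\pi)/(2\pi(2s+1))$.*

For $p=2$, the refined exponent is the one found by Cai (1999) for equispaced samples. No upper bound on $g$ is required.

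*Comments on the constants.* The proof gives an explicit, though crude, value of $d_0$. It does not involve the Besov ball, so the estimator is adaptive. The constant $C$ does depend on the ball, and the last comment of Section 4 shows that it must.

## 4. Proof of Theorem 3.1

Put $m=\lceil\log n\rceil$. We take $n$ large enough that $\tau\le j_1\le j_2$, $2^{j_2}m\le n$ and $m\le3L^{2/p}$. The letter $C$ stands for constants independent of $n$, $j$ and $f$. All the probability in the proof is contained in the next proposition.

**Proposition 4.1.** *There is a constant $\mu$, depending only on $p$, $M'$, $g_0$ and the basis, such that, for $j_1\le j\le j_2$ and any set $\mathcal B$ of at most $L$ indices, the vector $\Delta=(\hat\beta_{j,k}-\beta_{j,k})_{k\in\mathcal B}$ satisfies*

$$\mathbb E|\Delta|_p^{pm}\le\big(\mu L^{1/p}n^{-1/2}\big)^{pm}. \tag{4.1}$$

*The same holds for $\Delta=(\hat\alpha_{j,k}-\alpha_{j,k})_{k\in\mathcal B}$.*

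We first deduce the theorem, with $d_0=2e\mu$.

*Proof of Theorem 3.1.*

• *The loss on one block.* Let $D_{j,K}$ be the $l_p$ distance between $\theta_{j,K}$ and the corresponding coefficients of $\hat f_n$. We claim that, for every $j\ge j_1$,

$$\mathbb ED_{j,K}^p\le\min(|\theta_{j,K}|_p,2\lambda)^p+(2\lambda/n)^p\,\mathbf 1_{\{j\le j_2\}}. \tag{4.2}$$

We drop the indices $j,K$. If $j>j_2$, then $2^j>(n/\log n)^{1/2}$. Since $\sigma>1$, we get $|\beta_{j,k}|\le M2^{-j\sigma}\le dn^{-1/2}$ for large $n$. Thus $D=|\theta|_p\le\lambda$, and (4.2) holds.

If $j\le j_2$, put $\delta=|\hat\theta-\theta|_p$. A kept block has $D=\delta$, and a discarded block has $D=|\theta|_p\le\lambda+\delta$. When $\delta>\lambda/2$, this gives $D\le3\delta\le2\lambda(2\delta/\lambda)^m$. When $\delta\le\lambda/2$, it gives $D\le\min(|\theta|_p,2\lambda)$, because a kept block then satisfies $|\theta|_p\ge\lambda-\delta\ge\delta$. In all cases,

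$$D^p\le\min(|\theta|_p,2\lambda)^p+(2\lambda)^p(2\delta/\lambda)^{pm}.$$

By (4.1), $\mathbb E(2\delta/\lambda)^{pm}\le(2\mu/d)^{pm}\le e^{-pm}\le n^{-p}$. This proves (4.2).

• *From the blocks to the risk.* The triangle inequality and (2.2) bound $(\mathbb E\|\hat f_n-f\|_p^p)^{1/p}$ by $C_0$ times

$$2^{j_1(1/2-1/p)}\Big(\mathbb E\sum_k|\hat\alpha_{j_1,k}-\alpha_{j_1,k}|^p\Big)^{1/p}+\sum_{j\ge j_1}2^{j(1/2-1/p)}\Big(\sum_K\mathbb ED_{j,K}^p\Big)^{1/p}.$$

Since $2^{j_1}\le L$, (4.1) and the Jensen inequality bound the first term by $\mu(L/n)^{1/2}$. The remainders in (4.2) contribute at most $\sum_{j\le j_2}2^{j/2}\,2\lambda/n\le C(L/n)^{1/2}$. Therefore

$$\big(\mathbb E\|\hat f_n-f\|_p^p\big)^{1/p}\le C(L/n)^{1/2}+C\sum_{j\ge j_1}T_j, \tag{4.3}$$

where

$$T_j=2^{j(1/2-1/p)}\Big(\sum_K\min(|\theta_{j,K}|_p,2\lambda)^p\Big)^{1/p}.$$

The term $(L/n)^{1/2}$ is negligible. Indeed $\alpha_1<1/2$, and $\epsilon\le0$ forces $p\ge\pi(2s+1)>2$, whence $\alpha_2<1/2$.

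• *The upper bound for $T_j$.* If $\pi>p$, replacing $\pi$ by $p$ does not increase $c_j$, by the Hölder inequality. It also leaves $\varphi_n$ unchanged and keeps $\epsilon$ positive. The case $\epsilon>0$ below uses only $s>0$, so we may assume $\pi\le p$.

Put $u=(\log n/n)^{1/2}$ and $s'=s-1/\pi+1/p>0$, and note that $\lambda\le du$. Then

$$\text{(a) }\ T_j\le C2^{j/2}n^{-1/2},\qquad\text{(b) }\ T_j\le Cu^{1-\pi/p}\,2^{-j\epsilon/p}c_j^{\pi/p},\qquad\text{(c) }\ T_j\le M2^{-js'}.$$

For (a), bound each of the at most $2^{j+1}/L$ minima by $2\lambda$. For (b), use $\min(|\theta|_p,2\lambda)^p\le(2\lambda)^{p-\pi}|\theta|_\pi^\pi$ and $\pi\sigma-p/2+1=\epsilon$. For (c), bound each minimum by $|\theta|_p$ and use $|\beta_j|_p\le|\beta_j|_\pi$.

• *The sum when $\epsilon>0$.* Use (a) for $2^j\le t$ and (b) for $2^j>t$. As $c_j\le M$, both sums are geometric, and

$$\sum_jT_j\le C\big((t/n)^{1/2}+u^{1-\pi/p}t^{-\epsilon/p}\big).$$

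The two terms agree when $t^{2s+1}=n(\log n)^{(p-\pi)/\pi}$. Hence

$$\Big(\sum_jT_j\Big)^p\le Cn^{-\alpha_1p}(\log n)^{p(p-\pi)/(2\pi(2s+1))}.$$

The exponent of $\log n$ vanishes if $\pi=p$. It is always less than $\alpha_1p$, since $\epsilon>0$ means $(p-\pi)/(2\pi)<s$.

• *The sum when $\epsilon\le0$.* Take $t=u^{-1/\sigma}$, so that

$$u^{1-\pi/p}t^{-\epsilon/p}=t^{-s'}=(\log n/n)^{\alpha_2}.$$

By (c), the levels with $2^j>t$ contribute at most $Ct^{-s'}$. For the other levels we use (b). If $\epsilon<0$, the sum is geometric and is again at most $Ct^{-s'}$. If $\epsilon=0$, the Hölder inequality with exponent $pr/\pi\ge1$, applied to these $O(\log n)$ levels, gives

$$\sum_{2^j\le t}T_j\le Ct^{-s'}\sum_{2^j\le t}c_j^{\pi/p}\le Ct^{-s'}(\log n)^{1-\pi/(pr)}.$$

In both cases $(\sum_jT_j)^p\le C\varphi_n$. With (4.3), the theorem follows. □

It remains to prove Proposition 4.1. We use the following lemma, in which the coordinates may be dependent.

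**Lemma 4.1.** *Let $p\ge2$, $\kappa>0$, and let $m\ge1$ be an integer. Let $\xi$ be a random vector in $\mathbb R^N$ such that $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\kappa m}$ whenever $|a|_2^2=m$. Then*

$$\mathbb E|\xi|_p^{pm}\le\Big[2e^\kappa p^p\,(N^{2/p}+m)^{p/2}\Big]^m.$$

*Proof of Proposition 4.1.* We check the hypothesis of Lemma 4.1 for $\xi=\sqrt n\,\Delta$, by the usual first step in the proof of the Bernstein inequality. Let $|a|_2^2=m$ and $h=\sum_{k\in\mathcal B}a_k\psi_{j,k}$ (with $\phi_{j,k}$ for the scaling coefficients). Orthonormality and (2.2) give

$$\|h\|_2^2=m,\qquad\|h\|_\infty\le C_0(2^jm)^{1/2}\le C_0\sqrt n.$$

The variable $\langle a,\xi\rangle$ is a sum of $n$ independent copies of $U-\mathbb EU$, where $U=n^{-1/2}Y_1h(X_1)/g(X_1)$. The variable $Z=M'+|z_1|$ dominates $|Y_1|$ and is independent of $X_1$. So, with $\kappa=g_0^{-1}\mathbb E(Z^2e^{C_0Z/g_0})<\infty$,

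$$\mathbb E\big(U^2e^{|U|}\big)\le\mathbb E\big(Z^2e^{C_0Z/g_0}\big)\,\frac1n\int_0^1\frac{h^2}g\le\frac{\kappa m}n.$$

From $e^x\le1+x+x^2e^{|x|}$ we obtain $\mathbb Ee^U\le\exp(\mathbb EU+\kappa m/n)$. Hence $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\kappa m}$.

Lemma 4.1 now applies with $N\le L$. Since $N^{2/p}+m\le4L^{2/p}$, it yields (4.1) with $\mu=2p(2e^\kappa)^{1/p}$. □

*Proof of Lemma 4.1.* For a word $w$ over the alphabet $\{1,\dots,N\}$, let $l_k=l_k(w)$ be the number of occurrences of the letter $k$. Give $w$ the weight $W(w)=\prod_k(l_k!)^{p/2}$. Expanding the power over the words of length $m$, we have

$$|\xi|_p^{pm}=\Big(\sum_k|\xi_k|^p\Big)^m=\sum_w\prod_k|\xi_k|^{pl_k}. \tag{4.4}$$

• *The upper bound for one word.* For $x\ge0$ and an integer $l\ge0$, we have $e^{\sqrt l\,x}\ge(\sqrt l\,x)^l/l!\ge x^l/\sqrt{l!}$, with $0^0=1$. Take $x=|\xi_k|/p$ and $l=l_k$, raise to the power $p$, and multiply over $k$:

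$$\prod_k|\xi_k|^{pl_k}\le p^{pm}\,W(w)\exp\Big(\sum_k\sqrt{l_k}\,|\xi_k|\Big).$$

The exponential is at most the sum of $e^{\langle a,\xi\rangle}$ over the distinct vectors $a=(\pm\sqrt{l_k})_k$. Since $\sum_kl_k=m$, there are at most $2^m$ such vectors, and each has $|a|_2^2=m$. Thus

$$\mathbb E\prod_k|\xi_k|^{pl_k}\le(2e^\kappa p^p)^m\,W(w). \tag{4.5}$$

• *The total weight.* Build the words letter by letter, as in Pólya's urn. Appending the letter $k$ multiplies the weight by $(1+l_k)^{p/2}$. For a word of length less than $m$, the triangle inequality in $l_{p/2}$ and $|(l_k)_k|_{p/2}\le\sum_kl_k\le m$ give

$$\sum_{k=1}^N(1+l_k)^{p/2}\le(N^{2/p}+m)^{p/2}.$$

The empty word has weight $1$. By induction, the words of length $m$ have total weight at most $(N^{2/p}+m)^{pm/2}$. Together with (4.4) and (4.5), this proves the lemma. □

*Comments (not needed for the proof):*

- *Other noises and finer levels.* We used only that the $z_i$ are i.i.d., centered, independent of the design, and have finite exponential moments of all orders. Moreover, Proposition 4.1 needs only $2^jm\le n$. If $j_2$ is raised to $\lfloor\log_2(n/m)\rfloor$, then $\sigma>1/2$ suffices for (4.2), and the same proof gives the rates for all $s>1/\pi$.

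- *The constant $C$ must depend on the ball.* Take $p>4$, $\pi=1$, $r=\infty$ and $3/2<s<(p-1)/2$, so that $\epsilon=\sigma+1-p/2<0$. Let $J$ be the largest integer with $2^{J\sigma}\lambda\le M$. For each integer $0\le i\le1/|\epsilon|$, give the value $\lambda/2$ to $\lfloor2^{i\sigma}\rfloor$ coefficients of level $J-i$. Choose all these wavelets in distinct blocks and with disjoint supports, and set the other coefficients to zero. For large $n$, this defines an admissible $f$. By (4.1) and the Markov inequality, every block is discarded with probability tending to one, and only the negligible first sum in (2.3) remains. The risk is therefore at least of order
$$\|f\|_p^p\asymp\lambda^p2^{J(p/2-1)}\sum_i2^{i\epsilon}\gtrsim\varphi_n/|\epsilon|,$$
with constants independent of $s$. The factor $1/|\epsilon|$ is unbounded as $s\uparrow(p-1)/2$.
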